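# Double, single or no unfolding: the limits of efficient estimation in dynamic multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The snapshots of a dynamic multiplex network are often too sparse to be analysed one at a time, so estimation relies on pooling information across layers and time points. We determine how much can be pooled in exchangeable latent position models where each node has one position per layer and one per time point. The kernel is an arbitrary measurable function, and the graph may be directed or undirected. With $K$ layers, a comparable number of time points and average degree of order $\lambda$ per snapshot, consistent estimation is always possible once $\lambda K\to\infty$. Efficient estimation instead passes through three thresholds, $\lambda\asymp K^{-1}$, $K^{-1/2}$ and $1$, which correspond to doubly unfolded, unfolded and ordinary adjacency spectral embedding. Between consecutive thresholds we identify the limiting mean squared error as an explicit functional of the kernel. A polynomial-time estimator attains it without knowing the kernel. For kernels bounded away from zero and $K\le n^{2/3-\delta}$, where $n$ is the number of nodes, no polynomial of degree $n^{\delta/20}$ improves on it. For example, an additive distance model can be pooled fully in Euclidean space, whereas on a torus such polynomials gain at most a constant factor in density.

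## 1 Introduction

A dynamic multiplex network records connections of $K$ types between $n$ nodes at $T$ time points. Dividing the observed connections among $KT$ snapshots usually leaves very few in each. The financial news network studied by Baum et al. (2024), for instance, has about $0.06$ edges per node per snapshot. Inference at such densities depends on borrowing strength across layers and time.

Baum et al. (2024) give each node a layer-specific position and a time-specific position. In their dynamic multiplex random dot product graph (DMPRDPG), an edge probability is the inner product of the layer position of the source and the time position of the destination. All snapshots can then be stacked into one matrix with low-rank mean, whose singular vectors give the doubly unfolded adjacency spectral embedding (DUASE).

That kernel uses only two of the four positions attached to a pair of nodes. Sources cannot change over time, and destinations cannot differ between layers. For undirected graphs the model requires all position matrices to share a column space, so two nodes that coincide in one layer coincide everywhere. This raises a basic question: for which kernels can strength be borrowed efficiently, and how much?

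In this work we answer the question for general kernels. Let $\lambda$ be the order of the average degree in one snapshot. We attach two numbers $\varepsilon_2\ge\varepsilon_3\ge0$ to each kernel. When $K\asymp T\to\infty$, the limiting normalised mean squared error is as follows.

| Average degree | Unrestricted estimators | Efficient estimators | Matrices that become informative |
|---|---|---|---|
| $K^{-1}\ll\lambda\ll K^{-1/2}$ | $0$ | $\varepsilon_2$ | unfoldings of all snapshots |
| $K^{-1/2}\ll\lambda\ll1$ | $0$ | $\varepsilon_3$ | unfoldings of one layer or one time point |
| $\lambda\gg1$ | $0$ | $0$ | single snapshots |

The values in the third column are attained in polynomial time, and we prove matching lower bounds for low-degree polynomial estimators. Neither direction loses a logarithmic factor. The three regimes are therefore separated even when $K$ and $T$ are $O(\log n)$, as in Baum et al. (2024). The results also cover $K$ and $T$ of different orders.

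### 1.1 Background on graphs

We observe adjacency matrices $\mathbf A^{k,t}\in\{0,1\}^{n\times n}$ without self-loops, for $k\in[K]$ and $t\in[T]$. In a latent position model (Hoff et al., 2002), edges are independent given unobserved node positions, with probabilities determined by a kernel.

Three spectral methods are in common use. Adjacency spectral embedding (ASE; Athreya et al., 2018) decomposes one snapshot. Unfolded adjacency spectral embedding (UASE; Jones and Rubin-Delanchy, 2021) decomposes a row of snapshots, such as $[\mathbf A^{k,1},\dots,\mathbf A^{k,T}]$. DUASE decomposes the $nK\times nT$ matrix with rows $(i,k)$ and columns $(j,t)$.

### 1.2 Notation

*Arrays.* Entries are indexed by $x=(i,j,k,t)\in[n]^2\times[K]\times[T]$, and $N=n^2KT$. For vectors, matrices and arrays, $\langle U,V\rangle$ is the *average* of the entrywise product. We write $\|U\|^2=\langle U,U\rangle$, and $\|U\|_1$ for the average absolute entry. The cut norm of a $p\times p$ matrix is
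$$\|G\|_\square=\max\{\langle G,hh'^{\top}\rangle:h,h'\in[-1,1]^p\}.$$

*Asymptotics.* Limits are taken as $n\to\infty$, and the dependence of $K$, $T$ and the sparsity on $n$ is suppressed.

### 1.3 Summary

Section 2 reviews related work. Section 3 defines the model, the limiting errors and the estimator. The main results are stated in Section 4 and applied to specific models in Section 5. Their proofs are in the supplementary material.

## 2 Background

Latent space models for dynamic multiplex networks include those of Durante et al. (2017) and Loyal and Chen (2023). Corneck et al. (2026) extend DUASE to continuous time, and Huang et al. (2026) study clustering when communities vary across layers and time. Nonparametric estimation is considered by Chatterjee (2015) for one graph and by Song and Olhede (2026) for several layers.

The closest work on computational limits is Lei et al. (2024), who study $L$ layers sharing one community assignment. They show that $\lambda L\to\infty$ suffices statistically, and give low-degree evidence that efficient methods need $\lambda\sqrt L$ to be large, up to logarithmic factors. The square-root rate is achieved by Lei and Lin (2023) and also appears in unbalanced bipartite blockmodels (Florescu and Perkins, 2016). Related results concern common subspaces (Agterberg, 2026), a fixed number of correlated layers (Gong et al., 2026) and single graphons (Luo and Gao, 2024).

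In our model no one labelling is shared by all snapshots. Different parts of the same kernel can be pooled over $KT$ snapshots, over $K$ or $T$, or over only one. The problem is to identify these parts.

Several of our tools are borrowed. The estimator combines the cut decompositions of Frieze and Kannan (1999) with the algorithm of Alon and Naor (2006). Using the cut norm to avoid logarithmic losses in sparse graphs follows Guédon and Vershynin (2016). The idea that learned features make further features accessible is familiar from multi-index models (Abbe et al., 2023; Troiani et al., 2024). The lower bound uses the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025), who also organise the count by the excess of a graph.

## 3 Dynamic multiplex latent position graphs

### 3.1 Model

**Definition 1** (Dynamic multiplex latent position graph). Let $u_i,a_k,b_t,\xi_{ik},\eta_{it}$ be independent and uniform on $[0,1]$. The positions of node $i$ are
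$$X_i^k=(u_i,a_k,\xi_{ik}),\qquad Y_i^t=(u_i,b_t,\eta_{it}).$$
The *sides* $1,2,3,4$ of an entry $x=(i,j,k,t)$ are the pairs $(i,k),(j,k),(j,t),(i,t)$. They carry the positions
$$(\omega_1,\omega_2,\omega_3,\omega_4)=(X_i^k,X_j^k,Y_j^t,Y_i^t).$$
For a measurable kernel $f$ with values in $[0,1]$, put $F_x=f(\omega_1,\dots,\omega_4)$. Given the positions, the variables $A_x=\mathbf A^{k,t}_{i,j}$, $i\ne j$, are independent $\mathrm{Bernoulli}(\rho F_x)$. In the undirected version, $f$ is invariant under exchanging $i$ and $j$, the entries with $i<j$ are independent, and each snapshot is symmetric.

We call $u_i,a_k,b_t$ the *index variables*. They describe persistent node traits and global layer and time effects. Positions in other spaces are obtained as functions of $X_i^k$ and $Y_i^t$. This is the general form of a dissociated array with exchangeable rows and columns (Aldous, 1981). The exchangeable DMPRDPG is the case where $f$ is an inner product of a function of $\omega_1$ and a function of $\omega_3$.

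We set $\lambda=n\rho$. The *risk* of an estimator $\hat F$ is $\mathbb E\|\hat F-F\|^2$. Expectations involving $f$ refer to one entry with $i\neq j$.

### 3.2 Features

A family $\mathcal S$ of subsets of $[4]$ is *admissible* if it is closed under taking subsets and contains all pairs. It lists the sets of sides over which an algorithm can search jointly.

**Definition 2** (Features). Consider pairs of algebras of bounded measurable functions on $[0,1]^3$, the first attached to sides $1,2$ and the second to sides $3,4$. The *$\mathcal S$-features* are the members of the smallest pair with the following properties.

(a) Every bounded function of the first coordinate alone, or of the second alone, is a feature.

(b) Let $r\in S\in\mathcal S$, and let $\psi_{r'}$, $r'\ne r$, be bounded functions which are features whenever $r'\notin S$. Then the following function is a feature:
$$\phi(\omega)=\mathbb E\Big[f\prod_{r'\ne r}\psi_{r'}(\omega_{r'})\,\Big|\,\omega_r=\omega\Big].\tag{1}$$

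Let $\mathcal G$ be the $\sigma$-field generated by the features of $\omega_1,\dots,\omega_4$, and define
$$f_{\mathcal S}=\mathbb E[f\mid\mathcal G],\qquad\varepsilon(\mathcal S)=\mathbb E(f-f_{\mathcal S})^2.$$

When $\mathcal S$ consists of all sets of size at most $s$, we write $\varepsilon_s$. Proposition 5 shows that $\varepsilon_4=0$.

### 3.3 The iterated unfolding estimator

Alon and Naor (2006) give a deterministic polynomial-time algorithm, which we call AN, with the following guarantee. Given a bilinear form, it returns two sign vectors whose value is at least $c_0$ times the maximum over sign vectors. Here $c_0\in(0,1)$ is an absolute constant.

For a square matrix $\tilde G$ and an integer $J$, the procedure $\mathrm{List}(\tilde G,J)$ starts from $B_0=0$. For $\ell=1,\dots,J^2$, it applies AN to $\tilde G-B_{\ell-1}$, obtains $h_\ell,h'_\ell$, and sets $B_\ell=B_{\ell-1}+h_\ell h_\ell'^{\top}/J$.

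An *$S$-test* is a product of $[-1,1]$-valued functions, one of each side in $S$ and one of each single index. Up to exchanging $i$ with $j$ and $k$ with $t$, tests with $|S|\in\{2,3\}$ follow one of three patterns:

- (I) $v(i,k)w(j,t)$;
- (II) $h(i)v(j,k)w(j,t)$ or $h(t)v(i,k)w(j,k)$;
- (III) $h(i,k)v(j,k)w(j,t)$.

A *search* takes $J$ and three noisy copies $R^0,R',R''$ of an array.

- In pattern I, it applies AN to $(v,w)\mapsto\langle R^0,vw\rangle$. This form is given by the double unfolding.
- In pattern II, it unfolds $R',R''$ into $p\times p'$ matrices $M',M''$, with rows indexed by the argument of $h$. It then computes $\mathrm{List}(M''M'^{\top}/p',J)$.
- In pattern III, it does the same within each layer, using the UASE unfolding with rows $i$ and columns $(j,t)$. The $\ell$th vectors of the $K$ lists form one function $h_\ell(i,k)$.

In patterns II and III, it finally applies AN to $(v,w)\mapsto\langle R^0,h_\ell vw\rangle$ for each $\ell$. The search returns all the sign functions $h_\ell,v,w$.

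A *colouring* is a pair of partitions, one of $[n]\times[K]$ and one of $[n]\times[T]$. A *cell* is the set of entries whose four sides have prescribed colours.

**Definition 3** (Iterated unfolding estimator).

1. If $\rho>n^{-1/2}$, delete edges at random to make $\rho=n^{-1/2}$. Assign each edge independently to fold $\ell\ge1$ with probability $2^{-\ell}$. Let $Z^\ell$ be the adjacency array of fold $\ell$, multiplied by $2^\ell/\rho$.
2. Let $\mathcal C_0$ be the trivial colouring. For each colouring $\mathcal C_m$, let $\hat F_m$ be the array of cell averages of $Z^1$, truncated to $[0,1]$.
3. In round $m\ge1$, take every cell $c$ of $\mathcal C_0,\dots,\mathcal C_{m-1}$, every $J\le m$, and every $S\in\mathcal S$ of size two or three. Run the search on the arrays $(Z^\ell-\hat F_{m-1})1_c$ for $\ell=1,2m,2m+1$. Refine $\mathcal C_{m-1}$ by the values of all returned functions to obtain $\mathcal C_m$.
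4. The number of functions returned in $m$ rounds is at most $\log_2q_m$, for an increasing sequence $q_m$ that does not depend on $n$. Output $\hat F_m$ for the largest $m$ with $q_m\le\min\{\log n,\lambda K,\lambda T\}$, or for $m=0$ if there is none.

In step 3, a function of one index is regarded as a function of a side containing it.

### 3.4 Key assumptions and sparsity

The upper bounds need only the first of the following assumptions.

**Assumption 1.** $K\to\infty$ and $T\to\infty$.

**Assumption 2.** $\max(K,T)\le n^{2/3-\delta}$ for a fixed $\delta>0$.

**Assumption 3.** $f\ge f_{\min}$ for a constant $f_{\min}>0$.

Sparsity enters through the *gain* of a set of sides:
$$\gamma(S)=\begin{cases}\min(K,T)&\text{if }|S|\le2,\\ \sqrt T&\text{if }|S|=3\text{ and }\{1,2\}\subset S,\\ \sqrt K&\text{if }|S|=3\text{ and }\{3,4\}\subset S,\\ 1&\text{if }|S|=4.\end{cases}$$

## 4 Theoretical results

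Throughout, the kernel $f$ and the admissible family $\mathcal S$ are fixed, and the graph is directed or undirected.

**Theorem 1** (Polynomial-time estimation). *Suppose that Assumption 1 holds and that $\lambda\gamma(S)\to\infty$ for every $S\in\mathcal S$. There is a randomised estimator, computable in time polynomial in $N$, such that*
$$\limsup_{n\to\infty}\mathbb E\|\hat F-F\|^2\le\varepsilon(\mathcal S).$$
*It depends on $\rho$ and $\mathcal S$ but not on $f$. If $[4]\notin\mathcal S$, it is the estimator of Definition 3.*

**Theorem 2** (Low-degree lower bound). *Suppose that Assumptions 2 and 3 hold and that $\lambda\gamma(S)\le f_{\min}/40$ for every $S\notin\mathcal S$. If each entry of $\hat F$ is a polynomial in $A$ of degree at most $n^{\delta/20}$, then*
$$\mathbb E\|\hat F-F\|^2\ge\varepsilon(\mathcal S)-O(n^{-2/3}).$$
*This remains true if the coefficients may depend on $f$ and on the values of all $\mathcal S$-features of all positions.*

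Suppose that $\lambda\min(K,T)\to\infty$ and that each of $\lambda\sqrt T$, $\lambda\sqrt K$ and $\lambda$ tends to zero or infinity. Then both theorems apply to $\mathcal S=\{S:\lambda\gamma(S)\to\infty\}$, and their bounds coincide. For $K\asymp T$ this gives the third column of the table in Section 1.

Theorem 2 is an unconditional statement about polynomials. Such bounds are standard evidence of computational hardness (Schramm and Wein, 2022), but they do not rule out every efficient algorithm. The next result shows that the obstruction is not statistical.

**Theorem 3** (Statistical threshold). *Suppose that Assumption 1 holds. If $\lambda\min(K,T)\to\infty$, there is an estimator whose risk tends to zero for every kernel. Conversely, this condition is necessary for the risk to vanish if $f$ is not almost surely a function of the variables other than $(\xi_{ik},\xi_{jk})$, nor of the variables other than $(\eta_{it},\eta_{jt})$.*

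The three theorems are proved in Appendices B, C and D.

## 5 Consequences for specific models

The limiting error can often be found without constructing the features.

**Proposition 4.**

*(i) Suppose $f=\sigma(h)$, where $\sigma$ is monotone and $h=\sum_{S\in\mathcal S}h_S$. If each $h_S$ is a square-integrable function of the index variables and of $(\omega_r)_{r\in S}$, then $\varepsilon(\mathcal S)=0$.*

*(ii) Suppose that, for every $S\in\mathcal S$, the conditional mean of $f$ given the index variables and $(\omega_r)_{r\in S}$ is constant. Then $\varepsilon(\mathcal S)=\operatorname{Var}f$.*

*Proof.* (i) Proposition 5 gives $\mathbb E[(f-f_{\mathcal S})h]=0$. If $h'$ is a conditionally independent copy of $h$ given $\mathcal G$, this reads $\mathbb E[\{\sigma(h)-\sigma(h')\}(h-h')]=0$. The integrand has constant sign, so $\sigma(h)=\sigma(h')$ almost surely.

(ii) The bounded functions of the first two coordinates satisfy (a) and (b) in Definition 2. Indeed, $f$ may be replaced by a constant in (1), after which nothing depends on the third coordinate of $\omega_r$. Hence $\mathcal G$ is generated by the index variables, and $f_{\mathcal S}$ is constant. ∎

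### 5.1 Inner product and distance models

Let $x_i^k,y_i^t\in\mathbb R^d$ be bounded functions of $X_i^k,Y_i^t$, and put $z_i=x_i^k+y_i^t$. By Proposition 4(i), $\varepsilon_2=0$ for the DMPRDPG and for the undirected kernels
$$\sigma(x_i^{k\top}y_j^t+x_j^{k\top}y_i^t),\qquad\sigma(z_i^\top z_j),\qquad\sigma(|z_i-z_j|),$$
where $\sigma$ is any monotone link. For the last kernel, take $h=|z_i-z_j|^2$. In all these models, polynomial-time estimation is consistent at the statistical threshold, without knowledge of $\sigma$ or $d$. Every node may move across both layers and time.

Now let the $x_i^k$ and $y_i^t$ be independent and uniform on a flat torus. Let $f$ be a non-constant function of the distance between $z_i$ and $z_j$, bounded away from zero. Given any three positions, $z_i-z_j$ is uniform, so $\varepsilon_3=\operatorname{Var}f$. Under Assumption 2, low-degree polynomials asymptotically do no better than a constant when $\lambda\le f_{\min}/40$. Yet consistent estimation is possible at a density smaller by almost the factor $\min(K,T)$.

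### 5.2 Stochastic blockmodels

Let the labels $x_i=x_i^k$ and $y_i=y_i^t$ be independent uniform signs, and let $K\asymp T$. All three thresholds occur among undirected blockmodels.

| $8(f-1/2)$ | $\varepsilon_2$ | $\varepsilon_3$ | Threshold in $\lambda$ for efficient consistent estimation |
|---|---|---|---|
| $x_iy_j+x_jy_i$ | $0$ | $0$ | $K^{-1}$ |
| $x_ix_j(y_i+y_j)$ | $1/32$ | $0$ | $K^{-1/2}$ |
| $x_iy_ix_jy_j$ | $1/64$ | $1/64$ | $1$ |
| $x_iy_ix_jy_j+x_ix_j$ | $0$ | $0$ | $K^{-1}$ |

The first three rows follow from Proposition 4. The last shows why the estimator iterates. Since $\mathbb E[fx_j\mid\omega_1]=x_i/8$, the layer label is a feature. Then $\mathbb E[fx_ix_jy_j\mid\omega_4]=y_i/8$ shows that the time label is also a feature, using $S=\{3,4\}$. A pairwise term thus makes a four-way interaction accessible at the lowest density.

## 6 Conclusion and discussion

Statistically, every model with layer-specific and time-specific positions can be estimated at the same density as the DMPRDPG. For efficient methods, in the low-degree sense, the kernel separates into parts that become accessible at the densities associated with DUASE, UASE and ASE. Iterating searches over unfoldings recovers each part as soon as it is accessible.

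Our guarantees are in mean square, so they do not replace the entrywise bounds and central limit theorem of Baum et al. (2024) for dense DMPRDPGs. The estimator establishes tractability, but its number of colours grows too quickly for practical use. Like DUASE, it ignores the order of the time points. The risk inside the critical windows, and lower bounds beyond Assumption 2, remain open.

# Supplementary material

## A Intermediate results and proofs

Choose countable $L^2$-dense subsets of the two algebras of features, including the first two coordinate functions. Write $\Phi(\omega)$ for the sequence of their values at a position. Up to null sets, it determines all features of that position.

Given the index variables, the positions are independent. Conditioning further on a function of each position preserves this. Hence, **given $\Phi$ of all positions, the positions are independent**, and the law of each depends only on its own $\Phi$.

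**Proposition 5.** *For every $S\in\mathcal S$, $\ \mathbb E[f\mid\mathcal G,(\omega_r)_{r\in S}]=f_{\mathcal S}$.*

*Proof.* Let $\psi_1,\dots,\psi_4$ be bounded, and features outside $S$. Put $\bar\psi_r=\mathbb E[\psi_r(\omega_r)\mid\Phi(\omega_r)]$. For $r\in S$, the function $\phi$ in (1) is a feature, so $\mathbb E[\phi\psi_r]=\mathbb E[\phi\bar\psi_r]$. We can therefore replace $\psi_r$ by $\bar\psi_r$ for each $r\in S$ in turn, which gives
$$\mathbb E\Big[f\prod_r\psi_r\Big]=\mathbb E\Big[f\prod_r\bar\psi_r\Big]=\mathbb E\Big[f_{\mathcal S}\prod_r\bar\psi_r\Big]=\mathbb E\Big[f_{\mathcal S}\prod_r\psi_r\Big].$$
The last step uses conditional independence. These products are closed under multiplication and generate the conditioning $\sigma$-field. The monotone class theorem completes the proof. ∎

The next bound involves only variances, which is why no logarithms appear later.

**Proposition 6.** *Let $E$ be a sum of at most two arrays, each having independent centred entries of variance at most $\sigma^2$. Let $\mathcal W$ be a finite set of arrays with $|W_x|\le H_x$. Then*
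$$\mathbb E\max_{W\in\mathcal W}\Big|\sum_xE_xW_x\Big|\le6\sigma\Big\{\log(2|\mathcal W|)\sum_xH_x^2\Big\}^{1/2}.$$

*Proof.* Treat each array separately. Symmetrisation inserts independent random signs at the cost of a factor two. Given the array, each sum is then sub-Gaussian with variance proxy $\sum_xE_x^2H_x^2$. Apply the sub-Gaussian maximal inequality and Jensen's inequality. ∎

For undirected graphs we use this with the parts $i<j$ and $i>j$ of the noise.

In Propositions 7, 8 and 10 we assume the hypotheses of Theorem 1. Thinning preserves them, so we take $\rho\le n^{-1/2}$. Let $\bar F_m$ be the array of cell averages of $F$ for $\mathcal C_m$. Define
$$\Delta_q=\sup_W\langle Z^1-F,W\rangle,$$
where $W$ ranges over $[-1,1]$-valued arrays that are constant on the cells of some colouring with at most $q$ colours in each partition.

**Proposition 7.** *If $q^4\le n$, then*
$$\mathbb E\Delta_q\le C\Big\{\frac{\log(2q)}{\lambda\min(K,T)}\Big\}^{1/2}+\frac1n.$$
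*Moreover, $\|\hat F_m-\bar F_m\|^2\le\|\hat F_m-\bar F_m\|_1\le\Delta_{q_m}$.*

*Proof.* The supremum is attained on a set of at most $q^{n(K+T)}2^{q^4}$ sign arrays. Given the positions, the entries of $Z^1-F$ with $i\ne j$ are centred, with variance at most $2/\rho$. Apply Proposition 6, and note that the entries with $i=j$ contribute at most $1/n$.

For the second claim, take $W$ to be the sign of the cell averages of $Z^1-F$. Truncation can only reduce the error, and both $\hat F_m$ and $\bar F_m$ take values in $[0,1]$. ∎

**Proposition 8.** *Fix $m$, and consider a search of pattern II or III in round $m$, on a cell $c$. Let $M$ be the unfolding of $R=(F-\hat F_{m-1})1_c$ corresponding to $M'$ and $M''$. Then, uniformly over the layer or time point in pattern III,*
$$\mathbb E\,\|(M''M'^{\top}-MM^\top)/p'\|_\square\to0.$$

*Proof.* Constants may depend on $m$. Let $\mathcal H_\ell$ be generated by the positions and the first $\ell$ folds. Both $c$ and $R$ are $\mathcal H_{2m-1}$-measurable, and $|R_x|\le1$.

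Given $\mathcal H_{\ell-1}$, potential edges are independent. One that has not yet appeared lies in fold $\ell$ with probability
$$\frac{2^{-\ell}\rho F_x}{1-(1-2^{1-\ell})\rho F_x}.$$
Hence $M'=M+D'+E'$ and $M''=M+D''+E''$, with the following properties. The arrays $E'$ and $E''$ are centred given $\mathcal H_{2m-1}$ and $\mathcal H_{2m}$ respectively, with conditional variances $O(1/\rho)$. The biases satisfy
$$|D'_x|,\ |D''_x|\le2\rho+A_x+1\{i=j\}.$$
Also $|M'_x|\le1+Z_x^{2m}$. Now write
$$M''M'^{\top}-MM^\top=E''M'^{\top}+ME'^{\top}+D''M'^{\top}+MD'^{\top}.$$

For sign vectors $h,h'$,
$$h^\top E''M'^{\top}h'=\sum_{a,b}E''_{ab}\,h_a(M'^{\top}h')_b.$$
The weights are bounded by $H_b=\sum_a(1+Z^{2m}_{ab})$, and $\mathbb EH_b^2=O(p^2+p/\rho)$. Apply Proposition 6 given $\mathcal H_{2m}$, with $4^p$ choices of $(h,h')$, and divide by $p^2p'$. The first term contributes
$$O\big[\{(\rho p')^{-1}+(\rho^2pp')^{-1}\}^{1/2}\big].$$
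The second term obeys the same bound, using $H_b=p$.

Bound the last two terms by their average absolute entry. Distinct entries of one column are distinct potential edges, and so are independent given the positions. The entrywise bounds above then give a contribution $O(\rho+1/n+1/p)$, which tends to zero.

In pattern II, $\rho^2pp'=\lambda^2KT$. In pattern III, $\rho^2pp'=\lambda^2\gamma(S)^2$. In both, $\rho p'\ge\lambda\min(K,T)$. All these quantities diverge. ∎

**Proposition 9.** *Let $G$ have entries in $[-1,1]$, and put $\Delta=\|\tilde G-G\|_\square$. Some matrix $B_\ell$ in $\mathrm{List}(\tilde G,J)$ satisfies $\|G-B_\ell\|_\square\le(1/J+2\Delta)/c_0$.*

*Proof.* The guarantee of AN gives
$$\langle G-B_{\ell-1},h_\ell h_\ell'^{\top}\rangle\ge c_0\|G-B_{\ell-1}\|_\square-2\Delta.$$
Therefore
$$\|G-B_\ell\|^2\le\|G-B_{\ell-1}\|^2-\frac2J\big(c_0\|G-B_{\ell-1}\|_\square-2\Delta\big)+\frac1{J^2}.$$
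Sum over the $J^2$ steps and use $\|G\|\le1$. ∎

Let $\|R\|_{\mathcal S}$ be the supremum of $\langle R,W\rangle$ over all $S$-tests with $S\in\mathcal S$. The next result says that a round makes progress whenever the residual correlates with a test.

**Proposition 10.** *Suppose $[4]\notin\mathcal S$, and fix $m_0<m$ and $J\le m$. Then*
$$\max_{c\in\mathcal C_{m_0}}\|(F-\bar F_{m-1})1_c\|_{\mathcal S}^4\le\frac1{c_0J}+\frac J{c_0}\|\bar F_m-\bar F_{m-1}\|+o(1),$$
*where the maximum is over cells and the last term tends to zero in mean.*

*Proof.* The number of cells is bounded, so it suffices to treat one. By Proposition 7 we may replace the array on the left by $R=(F-\hat F_{m-1})1_c$. Put $\tau=\|\bar F_m-\bar F_{m-1}\|$.

If $W$ is a test formed from returned functions, then $1_cW$ is constant on the cells of $\mathcal C_m$. Hence $|\langle R,W\rangle|\le\tau+o(1)$. For every sign-valued test we also have $|\langle R^0-R,W\rangle|\le\Delta_{8q_{m-1}}=o(1)$. The guarantee of AN now yields
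$$\max_\ell\max_{v,w}\langle R,h_\ell vw\rangle\le\tau/c_0+o(1),\tag{2}$$
where $h_\ell=1$ in pattern I. Since $\|R\|_{\mathcal S}\le1$, this settles pattern I.

Consider a test $hvw$ of pattern III. Pattern II is the same argument with a single matrix. For layer $k$, let $M_k$ be the unfolding of $R$, and let $s_k\in[-1,1]^{p'}$ hold the values of $vw$. Define
$$z_k=M_ks_k/p'\in[-1,1]^p,\qquad G_k=M_kM_k^\top/p'.$$
Then $|\langle R,hvw\rangle|\le\operatorname{avg}_k\|z_k\|$. By Cauchy–Schwarz,
$$\|z_k\|^4=\langle M_k^\top z_k/p,\,s_k\rangle^2\le\langle G_k,z_kz_k^\top\rangle.$$
Jensen's inequality and Propositions 8 and 9 give
$$\langle R,hvw\rangle^4\le\frac1{c_0J}+\frac1J\sum_{\ell\le J^2}\operatorname{avg}_k|\langle h_\ell(\cdot,k),z_k\rangle|+o(1),$$
with an error term that does not depend on the test. A sign depending on $k$ can be absorbed into $v(j,k)$. Each average is therefore at most the left side of (2). ∎

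The last intermediate result is the combinatorial core of the lower bound. Take a list of $e$ entries with $i\ne j$, allowing repetitions. A *marking* selects at least three of the four positions of each entry, where positions are identified by their indices. It is *linked* if

- every marked position is marked by at least two entries, and
- the list cannot be split into two non-empty parts that mark no common position.

Let $\Gamma$ be the multigraph on the nodes that appear, with one edge $ij$ for each entry. For a linked marking, $\Gamma$ is connected. It also has minimum degree at least two, because each entry marks a position at both of its nodes. Write $\chi=e-|V(\Gamma)|\ge0$.

Let $\Gamma_X$ have the marked positions $X_i^k$ as vertices, with an edge for each entry that marks two of them. Define $\Gamma_Y$ likewise. Let $c_X,c_Y$ be their numbers of components.

**Proposition 11.** *If exactly $e_3$ entries of a linked marking mark three positions, then*
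$$c_X+c_Y\le e_3/2+3\chi/2+2.$$
*If every entry marks both of its time-specific positions, then also $c_Y\le\chi+1$.*

*Proof.* Let $y$ be the sum of $\mu-2$ over the marked positions, where $\mu$ is the number of entries marking the position. There are $4e-e_3$ marks. Thus $\Gamma_X$ and $\Gamma_Y$ together have $(4e-e_3-y)/2$ vertices and $2e-e_3$ edges. If $\mathcal Z_X,\mathcal Z_Y\subset\mathbb F_2^e$ are their cycle spaces, it follows that
$$c_X+c_Y=(e_3-y)/2+\dim\mathcal Z_X+\dim\mathcal Z_Y.$$
Both spaces lie in the cycle space of $\Gamma$, which has dimension $\chi+1$. With $\nu=\dim(\mathcal Z_X\cap\mathcal Z_Y)$, we obtain
$$\dim\mathcal Z_X+\dim\mathcal Z_Y\le\chi+1+\nu,\qquad\nu\le\chi+1.$$

We claim that also $\nu\le y+1$. An element of the intersection assigns a bit to each entry, with even sum over the entries marking any given position. Choose the bit of the first entry. By linkedness, the marked positions can be ordered so that each is marked by an entry whose bit is already known. At a position marked $\mu$ times, at most $\mu-1$ bits are unknown, and the parity condition leaves at most $\mu-2$ of them free. This proves the claim.

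Averaging the two bounds gives $\nu\le(\chi+y)/2+1$, and the first assertion follows. In the second case, $\Gamma_Y$ has $e$ edges and at most $e$ vertices, so $c_Y\le\dim\mathcal Z_Y\le\chi+1$. ∎

## B Proof of Theorem 1

First suppose $[4]\notin\mathcal S$. The estimator makes $O(\log\log n)$ searches, each returning $O(\log\log n)$ functions, so it runs in polynomial time. Its number of rounds $m_n$ tends to infinity, and $\mathbb E\Delta_{q_{m_n}}\to0$ by Proposition 7.

Pass to a subsequence along which the risk tends to its upper limit and $\mathbb E\|\bar F_m\|^2$ converges for every $m$. All limits in $n$ below are along this subsequence. Since $\|F-\bar F_m\|$ decreases in $m$, it suffices to prove
$$\lim_m\limsup_n\mathbb E\|F-\bar F_m\|^2\le\varepsilon(\mathcal S).\tag{3}$$

*Step 1: the residual becomes orthogonal to all tests.* The colourings are nested, so
$$\|\bar F_m-\bar F_{m-1}\|^2=\|\bar F_m\|^2-\|\bar F_{m-1}\|^2.$$
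As $\|\bar F_m\|\le1$, the limiting expectations of these increments are summable in $m$. In Proposition 10, let $n$, then $m$, then $J$ tend to infinity. For every $m_0$ this gives
$$\lim_m\limsup_n\mathbb E\max_{c\in\mathcal C_{m_0}}\|(F-\bar F_m)1_c\|_{\mathcal S}=0.\tag{4}$$

Call a sequence of random arrays on $[n]\times[K]$ *elementary* if it is a sum of terms
$$\alpha(i)\,\beta(k)\,1\{(i,k)\text{ has a given colour in }\mathcal C_{m_0}\}.$$
The functions $\alpha,\beta$ may be random. Their bounds, the number of terms and $m_0$ must not depend on $n$. Elementary arrays are closed under sums and products.

Call a bounded function $\phi$ *learned* if, for each $\theta>0$, some elementary $D$ satisfies
$$\limsup_n\mathbb E\big\|(\phi(X_i^k))_{i,k}-D\big\|_1\le\theta.$$
Define the same notions on $[n]\times[T]$. Learned functions form an algebra. For a product, approximate the factors successively, choosing each precision in terms of the bounds on the previous approximations.

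Let $S\in\mathcal S$, and let $\psi_r$ be learned for $r\notin S$. Then
$$\lim_m\limsup_n\mathbb E\sup_{|V_r|\le1}\Big|\Big\langle F-\bar F_m,\prod_{r\in S}V_r\prod_{r\notin S}\psi_r(\omega_r)\Big\rangle\Big|=0,\tag{5}$$
where $V_r$ ranges over functions of side $r$. To see this, replace the $\psi_r$ successively by elementary arrays. The cost is arbitrarily small, uniformly in $m$, because $|F-\bar F_m|\le1$ entrywise. The product then becomes a bounded combination of $S$-tests multiplied by indicators of cells of a fixed round, and (4) applies.

*Step 2: every feature is learned.* Functions of the first or second coordinate alone give elementary arrays. By minimality, it remains to check property (b) of Definition 2 for learned functions. By symmetry take $r=1$. Let $\Psi=\psi_2(\omega_2)\psi_3(\omega_3)\psi_4(\omega_4)$, with the factors outside $S$ learned.

Given $X_i^k$, the variables $F_x\Psi_x$ with $j\ne i$ have mean $\phi(X_i^k)$. Two of them are conditionally independent if they differ in both $j$ and $t$. Hence
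$$\mathbb E\big\{\operatorname{avg}_{j,t}F_x\Psi_x-\phi(X_i^k)\big\}^2=O(1/n+1/T).$$

Apply (5) with $V_1(i,k)$ equal to the sign of $\operatorname{avg}_{j,t}(F-\bar F_m)_x\Psi_x$. It shows that, for a large fixed $m$, replacing $F$ by $\bar F_m$ changes this average by arbitrarily little in mean.

The array $\bar F_m$ is a bounded combination of products $I_1I_2I_3I_4$ of colour indicators of the four sides. Each product contributes
$$I_1(i,k)\operatorname{avg}_{j,t}\big[(I_4\psi_4)(i,t)\,(I_3\psi_3)(j,t)\,(I_2\psi_2)(j,k)\big].$$
For fixed $(j,t)$, the bracket has the form $\alpha(i)\beta(k)$ with bounded factors. Averaging over $Q$ random pairs $(j,t)$ instead of all pairs gives mean squared error $O(1/Q)$, so some choice of $Q$ pairs achieves this error. The resulting array is elementary. Thus $\phi$ is learned.

*Step 3: the risk.* Let $f'$ be a finite sum of products of features of the four positions, and let $F'$ be the corresponding array. Since $\|F-\bar F_m\|^2=\langle F-\bar F_m,F\rangle$, we have
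$$\|F-\bar F_m\|^2\le\|F-F'\|^2+2\langle F-\bar F_m,F'\rangle.\tag{6}$$
By Step 2 and (5) with $S=\varnothing$, the last term vanishes in the double limit. Also $\mathbb E\|F-F'\|^2\to\mathbb E(f-f')^2$. Such functions $f'$ are dense in $L^2(\mathcal G)$, so letting $f'\to f_{\mathcal S}$ proves (3).

*The case $[4]\in\mathcal S$.* Here $\lambda\to\infty$, and we treat the snapshots separately. Compute $\mathrm{List}(\mathbf A^{k,t}/\rho,J)$, with $J\to\infty$ so slowly that $4^{J^2}\le\log\lambda$ for large $n$. Partition the nodes by the values of all $h_\ell,h'_\ell$. Let $\hat F$ consist of the truncated block averages of $A/\rho$, and $\bar F$ of the block averages of $F$.

The argument of Proposition 7, applied to one snapshot, gives
$$\mathbb E\|\mathbf A^{k,t}/\rho-F^{k,t}\|_\square\to0,\qquad\mathbb E\|\hat F-\bar F\|^2\to0.$$
Block averaging fixes every $B_\ell$ and does not increase the cut norm. By Proposition 9, therefore, $\mathbb E\|F^{k,t}-\bar F^{k,t}\|_\square\to0$.

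Let $f'$ be any finite sum of products of bounded functions of the four positions. Each snapshot of $F'$ is a bounded sum of bounded rank-one matrices, so $\mathbb E|\langle F-\bar F,F'\rangle|\to0$. Inequality (6) holds for $\bar F$, and letting $f'\to f$ shows that the risk tends to zero. ∎

## C Proof of Theorem 2

We may assume $[4]\notin\mathcal S$, since otherwise $\varepsilon(\mathcal S)=0$. In particular $\rho\le1/2$. Condition throughout on $\Phi$ of all positions, so that the positions are independent. For undirected graphs, use only entries with $i<j$.

Let $g_x$ be the value of $f-f_{\mathcal S}$ at entry $x$. Then $|g_x|\le1$, and $F_x-g_x$ is a constant. By Proposition 5, the Hoeffding decomposition of $g_x$ in its four positions is
$$g_x=\sum_{S\notin\mathcal S}g_x^S.\tag{7}$$
Here $g_x^S$ depends only on the positions in $S$ and has mean zero in each of them. Every set in the sum has at least three elements.

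*Step 1: reduction to cumulants.* Fix an entry $x_0$ with $i\ne j$. For a set $\alpha$ of entries, let $\kappa_\alpha$ be the joint cumulant of $g_{x_0}$ and $(g_x)_{x\in\alpha}$. Note that $\kappa_\varnothing=0$.

Write $A_x=1\{U_x\le\rho F_x\}$ with independent uniform variables $U_x$, and set
$$\zeta_x=\frac{1\{U_x\le\rho f_{\min}\}}{\rho f_{\min}}-2\cdot1\{U_x>1/2\}.$$
These variables are independent and centred, with variance at most $2/(\rho f_{\min})$. Given the positions, $\zeta_xA_x$ has mean one. With $D=n^{\delta/20}$, define
$$V=\sum_{|\alpha|\le D}\rho^{|\alpha|}\kappa_\alpha\prod_{x\in\alpha}\zeta_x.$$
For $|\beta|\le D$, the moment–cumulant formula gives
$$\mathbb E\Big[V\prod_{x\in\beta}A_x\Big]=\rho^{|\beta|}\sum_{\alpha\subset\beta}\kappa_\alpha\,\mathbb E\prod_{x\in\beta\setminus\alpha}F_x=\mathbb E\Big[g_{x_0}\prod_{x\in\beta}A_x\Big].$$
Hence every polynomial $P$ in $A$ of degree at most $D$ satisfies $\mathbb E[g_{x_0}P]=\mathbb E[VP]$. It follows that
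$$\mathbb E(P-g_{x_0})^2\ge\mathbb Eg_{x_0}^2-\mathbb EV^2,\qquad\mathbb EV^2\le\sum_{1\le|\alpha|\le D}(2\rho/f_{\min})^{|\alpha|}\kappa_\alpha^2.\tag{8}$$

*Step 2: the size of a cumulant.* Suppose $\kappa_\alpha\ne0$. Consider the list of $e=|\alpha|+1$ entries formed by $x_0$ and $\alpha$, and expand the cumulant using (7). A term vanishes if some position occurs in exactly one of its arguments, or if its arguments split into two independent groups. The list therefore has a linked marking by sets outside $\mathcal S$.

Cut $\Gamma$ at its nodes of degree at least three, and call the resulting paths and cycles *threads*. If $\chi=0$, then $\Gamma$ is a cycle, which counts as one thread. Otherwise, since $\sum(\deg-2)=2\chi$, these nodes have total degree at most $6\chi$, and there are at most $3\chi$ threads.

The mean of a product of variables $g_x$ is zero if some node occurs in exactly one factor. Indeed, integrating out the two positions at that node removes every term of (7). So, in the formula for $\kappa_\alpha$ as a sum over partitions $\pi$, only partitions that keep each thread in one block contribute. With $b$ threads,
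$$|\kappa_\alpha|\le\sum_\pi(|\pi|-1)!\le b^b\le e^{3\chi}.\tag{9}$$

*Step 3: the number of non-zero cumulants.* Fix $e$ and $\chi$. The *shape* of a marked list consists of three pieces of data.

- The unlabelled multigraph $\Gamma$, with the edge of $x_0$ distinguished. Specifying the number of threads, their ends and lengths, and this edge gives at most $e^{9\chi+2}$ choices.
- The orientation and marked sides of each entry, with at most $10^e$ choices.
- Which marks at each node refer to the same position. This is forced at nodes of degree two. The other nodes carry at most $12\chi$ marks, giving at most $e^{12\chi}$ choices.

There are thus at most $10^ee^{21\chi+2}$ shapes. Entries that mark positions in one component of $\Gamma_X$ share a layer, and likewise for $\Gamma_Y$ and time points. The indices of $x_0$ are fixed. Each shape therefore arises from at most
$$n^{e-\chi-2}K^{c_X-1}T^{c_Y-1}$$
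sets $\alpha$.

By symmetry assume $K\le T$, and put $\gamma_*=\max_{S\notin\mathcal S}\gamma(S)$. We claim that
$$K^{c_X-1}T^{c_Y-1}\le\gamma_*^e\,T^{3\chi/2}.\tag{10}$$
If $e_3=0$, this follows from the first part of Proposition 11. The same is true if some marked triple contains sides $1$ and $2$, since then $\gamma_*=\sqrt T$. In the remaining case, $\gamma_*\ge\sqrt K$ and every entry marks sides $3$ and $4$. Both parts of Proposition 11 then give
$$K^{c_X+c_Y-2}(T/K)^{c_Y-1}\le K^{e/2+3\chi/2}(T/K)^\chi\le K^{e/2}T^{3\chi/2}.$$

*Step 4: summation.* Combining (8), (9) and (10),
$$\mathbb EV^2\le\frac{10\gamma_*}n\sum_{2\le e\le D+1}e^2\Big(\frac{20\lambda\gamma_*}{f_{\min}}\Big)^{e-1}\sum_{\chi\ge0}\Big(\frac{e^{27}T^{3/2}}n\Big)^\chi.$$
By Assumption 2, $e^{27}T^{3/2}/n=O(n^{-3\delta/20})$, so the inner sum is at most two for large $n$. By hypothesis, $20\lambda\gamma_*/f_{\min}\le1/2$. Thus $\mathbb EV^2=O(\gamma_*/n)=O(n^{-2/3})$, uniformly in the conditioning.

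Apply (8) to $P=\hat F_{x_0}-(F_{x_0}-g_{x_0})$. Averaging over the conditioning gives
$$\mathbb E(\hat F_{x_0}-F_{x_0})^2\ge\varepsilon(\mathcal S)-O(n^{-2/3}).$$
Entries with $i\ne j$ form a fraction $1-1/n$ of the array, and the theorem follows. ∎

## D Proof of Theorem 3

Suppose $\lambda\min(K,T)\to\infty$, and let $\mathcal S$ contain all subsets of $[4]$. In Definition 3, replace each search by exhaustive maximisation of $\langle R^0,W\rangle$ over products of four sign functions, one for each side. The maximiser satisfies
$$\|R\|_{\mathcal S}\le\langle R,W\rangle+2\Delta_{16q_{m-1}}\le\|\bar F_m-\bar F_{m-1}\|+o(1)$$
by Proposition 7. This replaces Proposition 10. Steps 1 to 3 of Appendix B then apply unchanged, and the risk tends to $\varepsilon_4=0$.

For the converse, fix an entry with $i\ne j$. Condition on all latent variables except $\xi_{ik},\xi_{jk}$, on the randomness of the estimator, and on all edges whose probabilities do not involve these two variables. At most $4nT$ potential edges remain. Whatever the values of $\xi_{ik},\xi_{jk}$, these edges are all absent with probability at least $(1-\rho)^{4nT}$. On that event the estimate takes a fixed value. Therefore
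$$\mathbb E(\hat F_x-F_x)^2\ge(1-\rho)^{4nT}\;\mathbb E\operatorname{Var}(f\mid u_i,u_j,a_k,b_t,\eta_{it},\eta_{jt}).$$
The expected variance is positive by assumption, so a vanishing risk requires $\lambda T\to\infty$. Exchanging layers and time points shows that it also requires $\lambda K\to\infty$. ∎
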